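# A Short Convergence Proof for Safe Active Learning with Multi-Output Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe active learning measures a system where the model is most uncertain, among the inputs believed to be safe. For multi-output Gaussian processes, Li, Rakitsch and Zimmer (2022) bounded the average predictive uncertainty of this scheme by maximum information gains, and derived rates for Matérn and squared exponential kernels. We give a short elementary proof of their theorem that treats both kernels at once. Its tools are Gaussian conditioning, Hadamard's inequality and the Taylor remainder of $e^{it}$. The proof covers fully and partially observed outputs, arbitrary safe sets and convolution processes. It also gives a better Matérn exponent than the original theorem, for every $\nu>0$.

## 1 Introduction

Active learning (AL) aims to fit a model from few measurements by choosing them one at a time. In safe AL, each choice is restricted to a region that the current data indicate to be safe. When the system has several correlated outputs, a multi-output Gaussian process (MOGP) supplies the uncertainty that guides the choice.

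Li et al. (2022, theorems 2 and 3) gave a convergence guarantee for this procedure. They bound the predictive uncertainty, averaged over $n$ iterations, by a constant times the sum of the maximum information gains of the outputs divided by $n$. For the Linear Model of Coregionalization (LMC) on a compact convex subset of $\mathbb R^D$, they bound the latter quantity by

$$
\mathcal O\Big(n^{-\frac{2\nu}{2\nu+D(D+1)}}\log n\Big)\qquad\text{or}\qquad \mathcal O\Big(\frac{(\log n)^{D+1}}{n}\Big), \tag{1}
$$

for Matérn latent kernels with $\nu>1$ or squared exponential (SE) latent kernels, respectively.

The difficulty lies in the rates (1). We obtain them from one observation. A stationary kernel is a mixture of plane waves, and on a bounded set all plane waves of low frequency are close to the same small space of polynomials. What remains is the mass of the high frequencies, which can be read off the spectral density.

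This paper contributes the following:

- We prove the theorem in full, without quoting any bound on information gain, eigenvalues or interpolation error.
- We handle Matérn kernels, SE kernels, their sums and their convolutions with a single inequality (lemma 2).
- We remove the assumptions of convexity and $\nu>1$, and replace $D(D+1)$ by $D$ in (1).

Section 2 compares our argument with earlier ones, and section 3 fixes the setting. Section 4 states the results, and section 5 concludes. The complete proof of the theorem is in supplementary sections B to D.

## 2 Related Work

Bounding a sum of predictive variances by an information gain is a standard step (Srinivas et al., 2012, lemmas 5.3 and 5.4), which Zimmer et al. (2018) used for safe AL. Li et al. (2022) develop it for the joint mutual information of all outputs and then separate the outputs by Fischer's inequality. Chowdhury and Gopalan (2021) give a related reduction for sums of separable kernels. Our lemma 1 is the standard scalar argument, applied after discarding the observations of the other outputs.

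For the rates, Li et al. (2022) rely on the operator eigenvalue estimates of Seeger et al. (2008) and the discretization theorem of Srinivas et al. (2012). They add separate arguments for sums of Matérn kernels, sums of SE kernels and matrix lengthscales. Vakili et al. (2021) introduced a simpler principle, which splits the kernel into a part of low rank and a part with small diagonal. Their split assumes uniformly bounded Mercer eigenfunctions. Janz et al. (2026) report that, to their knowledge, this assumption has not been verified for either kernel.

The closest work is Janz et al. (2026), who obtain sharp single-output rates without that assumption. They bound the effective dimension through a low-rank split and integrate over the noise level. For Matérn kernels, they build the split by embedding the reproducing kernel Hilbert space in a Sobolev space and quoting a sampling inequality. For SE kernels, they expand an entire extension in Chebyshev polynomials. Wang (2026, appendix D.2) obtains the Matérn rate by projecting onto features at interpolation nodes in small cells. The shortest earlier route to (1) that we know combines such results with subadditivity of the information gain over sums of kernels (Krause and Ong, 2011).

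We keep the low-rank principle of Vakili et al. (2021) and Janz et al. (2026), and replace all of these constructions by one scalar Taylor estimate. Truncating the spectrum and Taylor expanding the remaining waves is a known device in kernel approximation (Altschuler and Parrilo, 2021, appendix A). Taylor features for the SE kernel alone appear in Cotter et al. (2011), and Belkin (2018) uses approximation to obtain spectral bounds that do not depend on the design. Our contribution is the short proof that results from combining these ideas. We do not claim the single-output rates as new.

## 3 Methods

We recall the model and the query rule of Li et al. (2022). Throughout, $|M|$ is the determinant of a matrix $M$, and $\|\cdot\|$ is the Euclidean norm.

### 3.1 GP Regression

**Multi-output.** Let $\mathcal X\subseteq\mathbb R^D$ be bounded, and fix $\rho>0$ with $\|x\|\le\rho$ on $\mathcal X$. Let $f=(f_1,\dots,f_P)$ be a centered GP with covariances $\eta_{p,p'}(x,x')=\operatorname{cov}(f_p(x),f_{p'}(x'))$. Observing component $p$ at $x$ returns $f_p(x)$ plus independent $\mathcal N(0,\sigma_p^2)$ noise, where $0<\sigma_p^2\le\psi$. As in the original theorem, the hyperparameters are fixed and $\eta_{p,p}(x,x)\le1$.

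In the LMC, $f=Wg$, where $W\in\mathbb R^{P\times L}$ and $g_1,\dots,g_L$ are independent GPs with kernels $k_1,\dots,k_L$. Hence $\eta_{p,p}=\sum_l W_{pl}^2k_l$.

**Fully and partially observed outputs.** Iteration $k$ observes a set $A_k$ of components at an input $x_k$. For fully observed outputs $A_k=\{1,\dots,P\}$, and for partially observed outputs $A_k=\{p_k\}$. After $n$ iterations, put

$$
T_p=\{k\le n: p\in A_k\},\qquad N_p=\#T_p\le n .
$$

We write $\Sigma_{k-1}(x)$ for the posterior covariance matrix of $f(x)$ before iteration $k$, and $\Sigma_{k-1}(x,p)$ for its $p$-th diagonal entry.

**Maximum information gain.** The largest mutual information between $f_p$ and $N$ noisy observations of it is

$$
\gamma_p^{N}=\sup_{x_1,\dots,x_N\in\mathcal X}\ \tfrac12\log\Big|I_N+\sigma_p^{-2}\big[\eta_{p,p}(x_j,x_{j'})\big]_{j,j'}\Big|,\qquad \gamma_p^0=0 .
$$

### 3.2 Safe AL

At iteration $k$, a safety model determines a set $S_k\subseteq\mathcal X$ of admissible inputs. We allow $S_k$ to depend on the past in any way. The choice $S_k=\mathcal X$ gives AL without a safety constraint. The query maximizes the predictive entropy, which in the two settings means

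$$
x_k\in\operatorname*{argmax}_{x\in S_k}|\Sigma_{k-1}(x)|
\qquad\text{or}\qquad
(x_k,p_k)\in\operatorname*{argmax}_{x\in S_k,\ 1\le p\le P}\Sigma_{k-1}(x,p). \tag{2}
$$

If the maximization is further restricted to a pool, the test inputs or pairs below range over the same admissible candidates, as the original proof also requires.

## 4 Asymptotic Convergence Analysis

We first bound the uncertainty by information gains, and then bound the information gains.

### 4.1 Uncertainty Bound

The first lemma concerns one output at a time and holds for any query rule.

**Lemma 1.** *For every sequence of queries and every $p$,*

$$
\sum_{k\in T_p}\Sigma_{k-1}(x_k,p)\le 2(1+\sigma_p^2)\,\gamma_p^{N_p}.
$$

The proof is in supplementary section B. Ignoring the other outputs can only increase a variance, so the correlations between outputs never enter.

### 4.2 Convergence Guarantee

A kernel $\kappa$ has *spectral measure* $\mu$ if $\mu$ is a finite positive measure on $\mathbb R^D$ and

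$$
\kappa(x,x')=\int e^{i\omega^T(x-x')}\,d\mu(\omega).
$$

The total mass of $\mu$ is $\kappa(x,x)$. We call $\tau(R)=\mu\{\omega:\|\omega\|>R\}$ its *tail*.

**Lemma 2.** *Let $\kappa$ have a spectral measure of mass at most $1$ with tail $\tau$. Let $K$ be its Gram matrix at any $N$ points of $\mathcal X$. For every $\sigma>0$ and every integer $r\ge1$,*

$$
\log\big|I_N+\sigma^{-2}K\big|\le r^D\log\Big(1+\frac N{\sigma^2}\Big)+\frac{N\varepsilon_r}{\sigma^2},
\qquad \varepsilon_r=e^{-2r}+\tau\Big(\frac{r}{e^2\rho}\Big). \tag{3}
$$

The first term accounts for the polynomials of degree less than $r$. The second accounts for the Taylor remainder and the high frequencies. The proof is in supplementary section C. Together, the two lemmas give the main theorem.

**Theorem 3.** *Let the queries follow (2), and let $\hat x_k\in S_k$ and $\hat p_k\in\{1,\dots,P\}$ be arbitrary. For fully and partially observed outputs, respectively,*

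$$
\frac1n\sum_{k=1}^n|\Sigma_{k-1}(\hat x_k)|,\quad \frac1n\sum_{k=1}^n\Sigma_{k-1}(\hat x_k,\hat p_k)\ \le\ \frac{2(1+\psi)}{n}\sum_{p=1}^P\gamma_p^{N_p}. \tag{4}
$$

*Suppose also that $f$ is an LMC whose latent kernels are all $\nu$-Matérn with $\nu>0$, or all SE. Each may have its own variance and lengthscale, and SE lengthscales may be matrices. Then, respectively,*

$$
\frac1n\sum_{p=1}^P\gamma_p^{N_p}=\mathcal O\Big(n^{-\frac{2\nu}{2\nu+D}}\log n\Big)
\qquad\text{or}\qquad
\frac1n\sum_{p=1}^P\gamma_p^{N_p}=\mathcal O\Big(\frac{(\log n)^{D+1}}n\Big). \tag{5}
$$

*The implied constants depend only on $D$, $\rho$ and the fixed model.*

Since $D\le D(D+1)$, the rates (5) imply (1). Theorem 3 therefore contains theorem 3 of Li et al. (2022), and their theorem 2 is the case $S_k=\mathcal X$.

For (4), we bound the score of each query by the sum of the variances of the observed components and apply lemma 1. For (5), we note that the tails are $\mathcal O(R^{-2\nu})$ and $\mathcal O(e^{-R})$, and take $r$ of order $n^{1/(2\nu+D)}$ and $\log n$ in lemma 2. Supplementary section D gives the details.

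### 4.3 Extension to Convolution Processes

Convolving a latent GP with an integrable function multiplies its spectral measure by a bounded function, which preserves the tail bounds. Theorem 3 thus extends to convolution processes with arbitrary integrable smoothing kernels (theorem 4, supplementary section E).

## 5 Conclusion

The convergence guarantee for safe AL with MOGPs follows from two short lemmas. The first reduces the problem to single outputs. The second bounds the information gain by the tail of the spectral measure. Because tail bounds survive sums and convolutions, the multi-output models need no spectral analysis of their own. Like the original theorem, the result concerns fixed hyperparameters.

---

# Supplementary Material

## Overview

Section A lists the textbook facts that we use. Sections B, C and D prove lemma 1, lemma 2 and theorem 3. Section E contains two extensions, on which theorem 3 does not depend.

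## A Standard Facts

**Gaussian conditioning.** For jointly Gaussian variables, conditioning on more variables cannot increase a variance. The determinant of the covariance matrix of $(y_1,\dots,y_N)$ equals $\prod_j\operatorname{var}(y_j\mid y_1,\dots,y_{j-1})$.

**Hadamard's inequality.** The determinant of a positive semidefinite Hermitian matrix is at most the product of its diagonal entries.

**Taylor remainder.** For real $t$ and an integer $r\ge1$, Taylor's formula and $e^r\ge r^r/r!$ give

$$
\Big|e^{it}-\sum_{s=0}^{r-1}\frac{(it)^s}{s!}\Big|\le\frac{|t|^r}{r!}\le\Big(\frac{e|t|}{r}\Big)^r. \tag{6}
$$

**Spectral measures** (Rasmussen and Williams, 2006, section 4.2.1). The $\nu$-Matérn kernel with lengthscale $\ell$ has a spectral measure with density proportional to $(2\nu/\ell^2+\|\omega\|^2)^{-\nu-D/2}$. The SE kernel $\exp\big(-\frac12(x-x')^T\Lambda(x-x')\big)$ has spectral measure $\mathcal N(0,\Lambda)$.

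## B Proof of Lemma 1

Posterior covariances depend only on which inputs and components were queried. We may therefore treat the realized queries as a fixed design.

For $k\in T_p$, let $s_k$ be the variance of $f_p(x_k)$ given only the earlier observations of component $p$. By Gaussian conditioning,

$$
\Sigma_{k-1}(x_k,p)\le s_k\le 1 .
$$

Let $K$ be the Gram matrix of $\eta_{p,p}$ at $(x_k)_{k\in T_p}$. The observations of component $p$ have covariance matrix $K+\sigma_p^2I$ and successive conditional variances $s_k+\sigma_p^2$. Using $\log(1+u)\ge u/(1+u)$, we obtain

$$
2\gamma_p^{N_p}\ge\log\big|I+\sigma_p^{-2}K\big|
=\sum_{k\in T_p}\log\Big(1+\frac{s_k}{\sigma_p^2}\Big)
\ge\sum_{k\in T_p}\frac{s_k}{\sigma_p^2+s_k}
\ge\sum_{k\in T_p}\frac{\Sigma_{k-1}(x_k,p)}{\sigma_p^2+1}. \qquad\blacksquare
$$

## C Proof of Lemma 2

Call the points $x_1,\dots,x_N$ and put $z_\omega=(e^{i\omega^Tx_j})_{j=1}^N\in\mathbb C^N$. Then $\|z_\omega\|^2=N$ and $K=\int z_\omega z_\omega^*\,d\mu(\omega)$.

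**Step 1: approximate each wave by a polynomial.** Let $V_r\subseteq\mathbb C^N$ be the space of vectors $(q(x_j))_{j=1}^N$, where $q$ is a complex polynomial of total degree less than $r$. Counting monomials gives $m:=\dim V_r\le r^D$.

The Taylor sum in (6) with $t=\omega^Tx$ is such a polynomial in $x$, and so is $0$. Since $|\omega^Tx_j|\le\rho\|\omega\|$,

$$
\operatorname{dist}(z_\omega,V_r)^2\le N\min\Big\{1,\Big(\frac{e\rho\|\omega\|}{r}\Big)^{2r}\Big\}. \tag{7}
$$

The right side is at most $Ne^{-2r}$ if $\|\omega\|\le r/(e^2\rho)$, and at most $N$ otherwise. Its integral against $\mu$ is thus at most $N\varepsilon_r$.

**Step 2: apply Hadamard's inequality.** Take an orthonormal basis $u_1,\dots,u_N$ of $\mathbb C^N$ whose first $m$ vectors span $V_r$. In this basis, $K$ has diagonal entries

$$
a_j=u_j^*Ku_j=\int|u_j^*z_\omega|^2\,d\mu(\omega)\in[0,N].
$$

By step 1,

$$
\sum_{j>m}a_j=\int\operatorname{dist}(z_\omega,V_r)^2\,d\mu(\omega)\le N\varepsilon_r. \tag{8}
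$$

Apply Hadamard's inequality in this basis. Then use $a_j\le N$ for $j\le m$, and $\log(1+u)\le u$ for $j>m$:

$$
\log\big|I_N+\sigma^{-2}K\big|\le\sum_{j=1}^N\log\Big(1+\frac{a_j}{\sigma^2}\Big)
\le r^D\log\Big(1+\frac N{\sigma^2}\Big)+\frac1{\sigma^2}\sum_{j>m}a_j. \tag{9}
$$

Inserting (8) gives (3). $\blacksquare$

## D Proof of Theorem 3

### D.1 Part 1: predictive uncertainty

For partially observed outputs, (2) gives $\Sigma_{k-1}(\hat x_k,\hat p_k)\le\Sigma_{k-1}(x_k,p_k)$. For fully observed outputs, (2) and Hadamard's inequality give

$$
|\Sigma_{k-1}(\hat x_k)|\le|\Sigma_{k-1}(x_k)|\le\prod_{p=1}^P\Sigma_{k-1}(x_k,p)\le\sum_{p=1}^P\Sigma_{k-1}(x_k,p),
$$

where the last step holds because every factor lies in $[0,1]$.

In both settings, the $k$-th summand on the left of (4) is therefore at most $\sum_{p\in A_k}\Sigma_{k-1}(x_k,p)$. By lemma 1,

$$
\sum_{k=1}^n\sum_{p\in A_k}\Sigma_{k-1}(x_k,p)=\sum_{p=1}^P\sum_{k\in T_p}\Sigma_{k-1}(x_k,p)\le2(1+\psi)\sum_{p=1}^P\gamma_p^{N_p}.
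$$

This proves (4).

### D.2 Part 2: maximum information gain

Fix $p$, and let $\mu_l$ be the spectral measure of $k_l$, with tail $\tau_l$. Then $\eta_{p,p}$ has spectral measure $\sum_lW_{pl}^2\mu_l$, with mass $\eta_{p,p}(x,x)\le1$ and tail $\tau=\sum_lW_{pl}^2\tau_l$. Since $N_p\le n$, lemma 2 gives, uniformly in $n\ge2$ and $r\ge1$,

$$
\gamma_p^{N_p}=\mathcal O\big(r^D\log n+n\varepsilon_r\big).
$$

**Matérn kernels.** The density of $\mu_l$ is at most a constant times $\|\omega\|^{-2\nu-D}$. In polar coordinates,

$$
\tau_l(R)=\mathcal O\Big(\int_R^\infty t^{-2\nu-1}\,dt\Big)=\mathcal O(R^{-2\nu}).
$$

Hence $\varepsilon_r=\mathcal O(r^{-2\nu})$. Taking $r=\lceil n^{1/(2\nu+D)}\rceil$ gives $\gamma_p^{N_p}=\mathcal O(n^{D/(2\nu+D)}\log n)$.

**SE kernels.** Each $\mu_l$ is a multiple of a Gaussian distribution, so $\int e^{\|\omega\|}d\mu_l<\infty$. Markov's inequality gives $\tau_l(R)=\mathcal O(e^{-R})$. Hence $\varepsilon_r=\mathcal O(e^{-cr})$ with $c=\min\{2,1/(e^2\rho)\}$. Taking $r=\lceil c^{-1}\log n\rceil$ gives $\gamma_p^{N_p}=\mathcal O((\log n)^{D+1})$.

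Summing over $p$ and dividing by $n$ proves (5). $\blacksquare$

## E Extended Theoretical Results

### E.1 Convolution processes

In a convolution process, $f_p(x)=\sum_l\int G_{p,l}(x-z)g_l(z)\,dz$, where the smoothing kernels $G_{p,l}$ are real and integrable and the independent latent GPs have bounded kernels $k_l$. Thus

$$
\eta_{p,p}(x,x')=\sum_{l=1}^L\iint G_{p,l}(x-z)\,G_{p,l}(x'-z')\,k_l(z,z')\,dz\,dz'.
$$

**Theorem 4.** *Theorem 3 holds with the LMC replaced by a convolution process satisfying $\eta_{p,p}(x,x)\le1$.*

This contains the extension in the supplement of Li et al. (2022), where the rate is stated for Gaussian smoothing kernels and SE latent kernels.

*Proof.* Section D.1 applies to any MOGP. For the rates, put $\widehat G_{p,l}(\omega)=\int G_{p,l}(z)e^{-i\omega^Tz}\,dz$. By Fubini's theorem, $\eta_{p,p}$ has spectral measure $\sum_l|\widehat G_{p,l}|^2\mu_l$. Its tail is at most $\sum_l\|G_{p,l}\|_{L^1}^2\tau_l$, so section D.2 applies with $\|G_{p,l}\|_{L^1}^2$ in place of $W_{pl}^2$ in the tail bound. $\blacksquare$

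### E.2 Sharp logarithmic factors

The estimates of section C also recover the upper bounds of Janz et al. (2026), which they show to be optimal for a single Matérn or SE kernel on a cube.

**Theorem 5.** *For the Matérn and SE models of theorems 3 and 4, respectively,*

$$
\gamma_p^{N_p}=\mathcal O\big(n^{D/(2\nu+D)}\big)\qquad\text{and}\qquad
\gamma_p^{N_p}=\mathcal O\Big(\frac{(\log n)^{D+1}}{(\log\log n)^D}\Big).
$$

*Proof.* We use the notation of section C with $\kappa=\eta_{p,p}$, $\sigma=\sigma_p$ and $N=N_p\le n$.

*Matérn kernels.* The spaces $V_r$ are nested, so one orthonormal basis serves for all $r$. Set $a_j=0$ for $j>N$. By (8), $\sum_{j>r^D}a_j=\mathcal O(nr^{-2\nu})$ uniformly in $r$.

Split the middle sum of (9) into the term $j=1$, which is $\mathcal O(\log n)$, and the blocks $r^D<j\le(2r)^D$ for $r=1,2,4,\dots$. Each block has between $r^D$ and $(2r)^D$ indices. By concavity of the logarithm, there is a constant $C>0$ such that each block contributes at most

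$$
(2r)^D\log\big(1+Cnr^{-2\nu-D}\big)=(2r_*)^D\,\varphi(r/r_*),
$$

where $r_*=(Cn)^{1/(2\nu+D)}$ and $\varphi(t)=t^D\log(1+t^{-2\nu-D})$.

We have $\varphi(t)=\mathcal O(t^{D/2})$ for $t\le1$ and $\varphi(t)\le t^{-2\nu}$ for $t\ge1$. The sum of $\varphi(r/r_*)$ over $r=1,2,4,\dots$ is therefore bounded by two convergent geometric series, uniformly in $r_*$. The total is $\mathcal O(\log n+r_*^D)=\mathcal O(n^{D/(2\nu+D)})$.

*SE kernels.* Here $\int e^{b\|\omega\|^2}d\mu<\infty$ for some $b>0$, and $\|\omega\|^{2r}\le(r/b)^re^{b\|\omega\|^2}$. Integrating (7) and using the equality in (8) gives

$$
\sum_{j>m}a_j=\mathcal O\Big(n\Big(\frac{e^2\rho^2}{br}\Big)^r\Big).
$$

For $r=\lceil2\log n/\log\log n\rceil$, the right side is $\mathcal O(n^{-1+o(1)})$. The claim now follows from (9). $\blacksquare$
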